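# An Elementary Convergence Proof for Sample Average Approximation of Inventory Models with Risk-Averse Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the convergence theorem of Zhang, Xu and Wu for inventory models with a Conditional Value at Risk (CVaR) constraint. Suppose that the cost is convex and integrable on a neighborhood of the admissible orders, that the sample is i.i.d., and that the sample average problems have bounded Lagrange multipliers. Then, with probability one, every admissible accumulation point of their solutions solves the true problem and satisfies its optimality conditions, written with expected subdifferentials. The proof applies the scalar strong law of large numbers at rational points and constructs the required measurable subgradients by induction on the dimension. It needs no set-valued law of large numbers, measurable selection theorem or infinite-dimensional duality.

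**Keywords:** Inventory control; CVaR constraints; Sample average approximation; Subdifferentials; Convex programming

## 1 Introduction

A risk-averse retailer who orders before demand is known may minimize the expected cost while keeping the CVaR of the cost below a threshold. When the demand distribution is available only through data, the expectations are replaced by sample averages. Zhang, Xu and Wu [18, Theorem 4.1] justify this sample average approximation (SAA) for a convex multi-period model. They show that, if the Lagrange multipliers are bounded, accumulation points of SAA solutions almost surely satisfy the generalized Karush-Kuhn-Tucker (GKKT) conditions of the true problem, and hence solve it. Our purpose is to simplify the proof of this theorem.

We first review the available arguments. The proof in [18] rests on a uniform law of large numbers for set-valued mappings, due to Shapiro and Xu [14]. It enlarges the subdifferentials over a ball, lets the sample size grow, and then shrinks the ball under an Aumann integral [1]. Tian and Royset [16] show that this uniform law fails without the enlargement, even for convex functions of two variables.

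A shorter route starts from function values. King and Wets [7] study consistency of convex stochastic programs through epi-convergence. Sampled constraints are treated by Wang and Ahmed [17] and in [13, Chapter 5], and Geiersbach and Milz [6] prove consistency of KKT points for smooth integrands in Banach spaces. In the present setting, the shortest argument known to us combines three results:

- locally uniform convergence of convex functions that converge on a dense set [11, Theorem 10.8], used for sample averages by Brunel [3] among others;
- convergence of their subgradients [11, Theorem 24.5];
- the interchange formula $\partial E[h]=E[\partial h]$, for which see Strassen [15], Bertsekas [2], Rockafellar and Wets [12], and Dentcheva and Ruszczyński [5].

Most of the difficulty then lies in the last result, which must produce a measurable subgradient with a prescribed mean. The proofs of it that we know use either duality in a space of measurable functions, or measurable selection together with closedness of the Aumann integral.

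We keep the outline of this second route and prove what it needs directly. The main simplification is in Lemma 3.1. For a subgradient on the boundary of $\partial E[h]$, one coordinate of the selection is forced to equal a directional derivative, and the remaining coordinates solve the same problem in one dimension fewer. Measurability and the correct mean come with the construction. The sampling argument takes two convexity inequalities (Lemma 3.2), and the theorem follows by passing to the limit in the subgradient inequality. Both conclusions of [18, Theorem 4.1] are obtained, without its assumption of a nonatomic probability space.

The statements of both lemmas are classical, and the induction also has precedents. Descent through faces is an old device in the theory of set-valued integrals; see Olech [10]. Repeated directional differentiation underlies Nesterov's lexicographic subgradients [9]. Clerico [4] obtains measurable subgradients in finite dimensions without the theory of normal integrands. Our contribution is the short form of the induction and the resulting elementary proof of the whole theorem.

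Section 2 recalls the model. Section 3 contains the optimality conditions, the two lemmas and the convergence theorem. Section 4 concludes.

## 2 The multi-period model with a CVaR constraint

The retailer chooses order quantities $u=(u_1,\dots,u_T)$ from a convex set $\mathcal U\subset\mathbb R^T$ before observing the demand $\xi=(\xi_1,\dots,\xi_T)$, a random vector with values in $\Xi$. Given $y_0$, the inventory level is $y_t=y_{t-1}+u_t-\xi_t$, and the total cost is

$$J(u,\xi):=\sum_{t=1}^T\big(c_t(u_t)+f_t(u_t,\xi_t;y_{t-1})\big).$$

Here $c_t$ is the ordering cost and $f_t$ is the holding and backorder cost. We use only the following properties of $J$.

**Assumption 2.1** *There is an open convex set $\mathcal U_0\supset\mathcal U$ such that $J(\cdot,\xi)$ is finite and convex on $\mathcal U_0$ for every $\xi$, and $J(u,\cdot)$ is measurable and integrable for every $u\in\mathcal U_0$.*

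Fix a confidence level $\beta\in(0,1)$, a threshold $\mu$ and an interval $\mathcal A$ for the auxiliary CVaR variable $\alpha$. Write $v=(u,\alpha)$ and $\mathcal V=\mathcal U\times\mathcal A$, and call the points of $\mathcal V$ admissible. Put

$$h_0(v,\xi):=J(u,\xi),\qquad h_1(v,\xi):=\alpha+\frac{1}{1-\beta}\big(J(u,\xi)-\alpha\big)_+-\mu .$$

These are the functions $J_1$ and $g_\beta$ of [18]. With $H_j(v):=E[h_j(v,\xi)]$, the true problem [18, (3.22)] is

$$\begin{array}{ll}\min\limits_{v\in\mathcal V}& H_0(v)\\ \text{s.t.}& H_1(v)\le 0.\end{array}\tag{2.1}$$

## 3 Sample average approximation method

We use two elementary facts about a finite convex function $\varphi$ on an open convex set [11, Sections 10 and 23]. First, $\varphi$ is continuous. Second, the quotient $(\varphi(x+ty)-\varphi(x))/t$ decreases as $t\downarrow0$ to a finite limit $\varphi'(x;y)$, which is positively homogeneous and subadditive in $y$.

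### 3.1 The SAA problem and optimality conditions

**Definition 3.1** *Let $O$ be an open convex subset of a Euclidean space $X$. The subdifferential of a convex function $\varphi:O\to\mathbb R$ at $x\in O$ is*

$$\partial\varphi(x):=\{z\in X:\ \langle z,w\rangle\le\varphi(x+w)-\varphi(x)\ \text{ whenever } x+w\in O\}.$$

*A function $h:O\times\Xi\to\mathbb R$ is an integrable convex integrand if $h(\cdot,\xi)$ is convex for every $\xi$, and $h(x,\cdot)$ is measurable and integrable for every $x\in O$. Its expected subdifferential is*

$$E[\partial h(x,\xi)]:=\{E[a(\xi)]:\ a \text{ is measurable and integrable, and } a(\xi)\in\partial h(x,\xi)\text{ a.s.}\},$$

*where $\partial$ acts on the first argument.*

Monotonicity of the difference quotients gives

$$\partial\varphi(x)=\{z\in X:\ \langle z,y\rangle\le\varphi'(x;y)\ \text{ for all } y\in X\}.\tag{3.2}$$

Thus $\partial\varphi(x)$ is compact and convex, and does not depend on the choice of the neighborhood $O$. The set $E[\partial h(x,\xi)]$ is convex, since a convex combination of selections is a selection.

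Under Assumption 2.1, $h_0$ and $h_1$ are integrable convex integrands on $\mathcal U_0\times\mathbb R$. Let $\xi^1,\xi^2,\dots$ be i.i.d. copies of $\xi$ and let $H_{j,N}(v):=\frac1N\sum_{i=1}^Nh_j(v,\xi^i)$. The SAA problem is

$$\begin{array}{ll}\min\limits_{v\in\mathcal V}& H_{0,N}(v)\\ \text{s.t.}& H_{1,N}(v)\le 0.\end{array}\tag{3.3}$$

Let $\mathcal N_{\mathcal V}(v):=\{z:\langle z,v'-v\rangle\le0\text{ for all }v'\in\mathcal V\}$ be the normal cone. As in [18], $\lambda^N$ is a Lagrange multiplier corresponding to a solution $v^N$ of (3.3) if

$$\left\{\begin{array}{l}0\in\frac1N\sum_{i=1}^N\partial h_0(v^N,\xi^i)+\lambda^N\frac1N\sum_{i=1}^N\partial h_1(v^N,\xi^i)+\mathcal N_{\mathcal V}(v^N),\\[4pt] \lambda^N\ge0,\quad H_{1,N}(v^N)\le0,\quad\lambda^NH_{1,N}(v^N)=0.\end{array}\right.\tag{3.4}$$

The corresponding conditions for (2.1) involve expected subdifferentials. The following lemma constructs elements of these sets.

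**Lemma 3.1** *Let $h$ be an integrable convex integrand on an open convex subset $O$ of a Euclidean space $X$, and let $H(x):=E[h(x,\xi)]$. Then $\partial H(x)\subset E[\partial h(x,\xi)]$ for every $x\in O$.*

**Proof.** We use induction on $\dim X$, the case $\dim X=0$ being trivial. Let $p(y,\xi)$ be the directional derivative of $h(\cdot,\xi)$ at $x$ in the direction $y$. As a decreasing limit of integrable difference quotients, $p(y,\cdot)$ is measurable, and monotone convergence gives $E[p(y,\xi)]=H'(x;y)$. In particular, $p(y,\cdot)$ is integrable.

Each point of the compact convex set $\partial H(x)$ lies on a segment, possibly degenerate, whose ends are boundary points of that set in $X$. Since $E[\partial h(x,\xi)]$ is convex, it suffices to treat a boundary point $z$. There is then a unit vector $d$ with

$$\langle z,d\rangle=H'(x;d)=E[p(d,\xi)].\tag{3.5}$$

Indeed, otherwise the continuous function $H'(x;\cdot)-\langle z,\cdot\rangle$ would have a positive minimum on the unit sphere, and $z$ would be an interior point by (3.2).

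Let $W:=d^\perp$. The function $(w,\xi)\mapsto p(d+w,\xi)$ is an integrable convex integrand on $W$. By (3.2) and (3.5),

$$E[p(d+w,\xi)]-E[p(d,\xi)]\ge\langle z,w\rangle\qquad\text{for all }w\in W.$$

So the projection of $z$ onto $W$ is a subgradient of its expectation at $w=0$. The induction hypothesis gives an integrable $b:\Xi\to W$ such that $E[b(\xi)]=z-\langle z,d\rangle d$ and, almost surely,

$$\langle b(\xi),w\rangle\le p(d+w,\xi)-p(d,\xi)\qquad\text{for all }w\in W.\tag{3.6}$$

Define

$$a(\xi):=b(\xi)+p(d,\xi)\,d.$$

Then $a$ is integrable, and $E[a(\xi)]=z$ by (3.5). Inequality (3.6) says that $\langle a(\xi),y\rangle\le p(y,\xi)$ for $y\in d+W$. By homogeneity, this holds whenever $\langle y,d\rangle>0$. For arbitrary $y\in X$, choose $t>0$ with $\langle y+td,d\rangle>0$. Subadditivity gives

$$\langle a(\xi),y\rangle=\langle a(\xi),y+td\rangle-t\,p(d,\xi)\le p(y+td,\xi)-t\,p(d,\xi)\le p(y,\xi).$$

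By (3.2), $a(\xi)\in\partial h(x,\xi)$ almost surely. ■

**Example 3.1** *For the leftover stock $h(x,\xi)=(x-\xi)_+$ of a newsvendor with bounded demand, $\partial H(x)=[P(\xi<x),P(\xi\le x)]$. The construction assigns to the two endpoints the selections $\mathbf 1_{\{\xi<x\}}$ and $\mathbf 1_{\{\xi\le x\}}$, which come from $d=-1$ and $d=1$. The points in between are obtained by mixing these two selections.*

### 3.2 Convergence analysis

An accumulation point depends on the sample, so we need a single event of probability one that serves for all points. The next lemma provides it. It is a sequential form of [11, Theorem 10.8] for sample averages.

**Lemma 3.2** *Let $h$ be an integrable convex integrand on an open convex set $O\subset\mathbb R^n$, and put $H(x):=E[h(x,\xi)]$ and $H_N(x):=\frac1N\sum_{i=1}^Nh(x,\xi^i)$. There is an event of probability one on which, along every subsequence of indices,*

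$$x^N\to x\in O\quad\text{implies}\quad H_N(x^N)\to H(x).$$

**Proof.** By the strong law of large numbers [8], with probability one $H_N(q)\to H(q)$ for all $q\in O\cap\mathbb Q^n$. We work on this event.

Let $Q\subset O$ be a box with rational vertices and with $x$ in its interior. For large $N$ we have $x^N\in Q$, so convexity bounds $H_N(x^N)$ by the largest value of $H_N$ at a vertex. Hence $\limsup H_N(x^N)$ is at most the largest value of $H$ at a vertex. Shrinking $Q$ to $x$ and using the continuity of $H$, we obtain

$$\limsup H_N(x^N)\le H(x).\tag{3.7}$$

For rational $q$ near $x$ and large $N$, convexity also gives $H_N(x^N)\ge2H_N(q)-H_N(2q-x^N)$. Applying (3.7) to the sequence $2q-x^N$ yields

$$\liminf H_N(x^N)\ge2H(q)-H(2q-x).$$

The right-hand side tends to $H(x)$ as $q\to x$. ■

**Theorem 3.1** *Let Assumption 2.1 hold and let the sample be i.i.d. With probability one, the following is true. Whenever $\{v^N\}$ is a sequence of optimal solutions of (3.3) with bounded corresponding Lagrange multipliers $\{\lambda^N\}$, and $v^*\in\mathcal V$ is an accumulation point of $\{v^N\}$, there is $\lambda^*$ such that*

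$$\left\{\begin{array}{l}0\in E[\partial h_0(v^*,\xi)]+\lambda^*E[\partial h_1(v^*,\xi)]+\mathcal N_{\mathcal V}(v^*),\\[4pt] \lambda^*\ge0,\quad H_1(v^*)\le0,\quad\lambda^*H_1(v^*)=0,\end{array}\right.\tag{3.8}$$

*and $v^*$ is an optimal solution of (2.1).*

**Proof.** Fix an outcome for which the conclusion of Lemma 3.2 holds for both $h_0$ and $h_1$ on $O=\mathcal U_0\times\mathbb R$. Pass to a subsequence along which $v^N\to v^*$ and $\lambda^N\to\lambda^*$. Since $H_{1,N}(v^N)\to H_1(v^*)$, the second line of (3.4) gives the second line of (3.8).

The first line of (3.4) provides vectors $z_j^N\in\frac1N\sum_{i=1}^N\partial h_j(v^N,\xi^i)$, $j=0,1$, with

$$\langle z_0^N+\lambda^Nz_1^N,\ v-v^N\rangle\ge0\qquad\text{for all }v\in\mathcal V.\tag{3.9}$$

Fix $w$ with $v^*+w\in O$. Averaging the subgradient inequalities for large $N$ and applying Lemma 3.2, we get

$$\langle z_j^N,w\rangle\le H_{j,N}(v^N+w)-H_{j,N}(v^N)\ \longrightarrow\ H_j(v^*+w)-H_j(v^*).\tag{3.10}$$

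Taking for $w$ small positive and negative multiples of the coordinate vectors shows that $\{z_j^N\}$ is bounded. Along a further subsequence, $z_j^N\to z_j$ for $j=0,1$. In the limit, (3.10) and (3.9) become

$$z_j\in\partial H_j(v^*),\qquad-(z_0+\lambda^*z_1)\in\mathcal N_{\mathcal V}(v^*).$$

By Lemma 3.1, $z_j\in E[\partial h_j(v^*,\xi)]$, which proves (3.8).

Finally, $v^*$ is feasible for (2.1), and every feasible $v$ satisfies

$$H_0(v)\ge H_0(v)+\lambda^*H_1(v)\ge H_0(v^*)+\lambda^*H_1(v^*)+\langle z_0+\lambda^*z_1,\ v-v^*\rangle\ge H_0(v^*).\qquad\blacksquare$$

**Remark 3.1** *Theorem 3.1 contains [18, Theorem 4.1], whose conclusion (4.27) is our (3.8). Under Assumptions 3.1 and 4.1 of that paper, the cost is convex and its expectation is finite and locally Lipschitz, so Assumption 2.1 holds. The solutions are there required to stay in a compact subset of $\mathcal V$, which ensures $v^*\in\mathcal V$. We have used neither nonatomicity of the probability space nor differentiability of the ordering costs.*

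**Remark 3.2** *The result also covers a narrower reading of [18, Assumption 4.1]. Suppose that $J(\cdot,\xi)$ is convex on $\mathbb R^T$, but that integrability of $J$, and an integrable bound $\kappa(\xi)$ on its subgradients, are given only at points of $\mathcal U$. The function*

$$\tilde J(u,\xi):=\inf_{q\in\mathbb Q^T}\{J(q,\xi)+\kappa(\xi)\|u-q\|\}$$

*is measurable in $\xi$. By continuity the infimum may be taken over $\mathbb R^T$, so $\tilde J$ is convex and $\kappa(\xi)$-Lipschitz in $u$. It lies below $J$ and above every affine function supporting $J$ at a point of $\mathcal U$. Hence it has the same values and subdifferentials as $J$ on $\mathcal U$, and it satisfies Assumption 2.1. Replacing $J$ by $\tilde J$ changes neither the problems nor their GKKT conditions.*

## 4 Conclusion

For convex integrable costs and bounded multipliers, convergence of SAA solutions and of their GKKT conditions follows from the scalar strong law, monotone convergence and elementary finite-dimensional convexity. The sample enters only in the first sentence of the proof of Lemma 3.2. By Birkhoff's ergodic theorem [8], the same proof therefore applies to a stationary ergodic sequence of demand vectors, a natural model for historical data. Boundedness of the multipliers remains a hypothesis, as it is in [18].
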